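# THE COST OF DIJKSTRA'S RULE IN QUEUES WHICH ONLY TAKE MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dijkstra's algorithm uses a priority queue which receives α keys for n items and repeatedly removes the item of least key. We study on-line queues which may form the minimum of two stored keys but are not told which was smaller (the semigroup model). Only these minimizations are counted, and Las Vegas randomization is allowed. For all α ≥ n the optimum expected cost is shown to be

$$\Theta\left(\alpha+n\log n+\frac{\alpha\log\log n}{\log\left(2+\frac{\alpha\log\log n}{n\log n}\right)}\right).$$

In particular, if removals cost O(log n) amortized, then in this model Θ(log log n) operations per key are necessary and sufficient.

## PART I: PROBLEM AND OVERVIEW

## 1. Introduction

D. B. Johnson [Joh73] implements Dijkstra's selection rule [Dij59] on n nodes and α arcs with a tree of degree β, in

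$$O(n\beta\log_\beta n+\alpha\log_\beta n) \tag{1.1}$$

operations. With a tree of fixed depth k, this is linear in α once $\alpha\ge n^{1+1/k}$. He also analyzes deferred reordering of the tree and finds that it gains nothing over a good choice of β.

The bound (1.1) can be had without branching on any comparison. Give each node a fixed leaf, and store in each interior position the minimum of its β descendants. Such a queue needs to be told only which node wins overall. Its operations on keys are the plain minimizations of Johnson's non-adaptive algorithms. We call a queue of this kind *blind*.

Fibonacci heaps [F&T87] reduce (1.1) to O(α + n log n), but the outcomes of comparisons determine their shape. We ask how far (1.1) can be reduced without that information, and answer the question to within a constant factor at every density.

### 1.1 Summary of Main Results

Let τ(n,α) be the optimum expected number of minimizations for an on-line blind queue, as defined in Section 2. Throughout,

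$$L=\lceil\log n\rceil,\qquad \rho=2+\frac{\alpha\log L}{nL}.$$

1. For each integer F with 2 ≤ F ≤ L, there is a randomized blind queue of expected cost $O(\alpha\log_F L+FnL)$ (Section 5). Thus for fixed k the cost is linear in α as soon as $\alpha\ge n(\log n)^{1+1/k}$. The method is deferred reordering, applied to many trees on different schedules.

2. No blind queue does better, whatever its shape and even if it is randomized (Sections 6 to 9). For α ≥ n,
$$\tau(n,\alpha)=\Theta\left(\alpha+nL+\alpha\,\frac{\log L}{\log\rho}\right).$$

3. Consequently no blind queue attains the Fibonacci heap bound at all densities. At α = nL the optimum is $\Theta(n\log n\,\log\log n/\log\log\log n)$.

The lower bound concerns the queue, which sees requests one at a time. It is not a bound on shortest path algorithms which may inspect the digraph in advance.

### 1.2 Organization

Definitions are in Section 2, and earlier work is discussed in Section 3. Part II constructs the queue. Part III proves the lower bound and, in Section 9, joins the two bounds. References are in Part IV.

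## 2. Preliminaries

### 2.1 Blind Queues

There are n *items* and two kinds of request. An *offer* gives a real key to an item not yet removed. An *extraction* asks for the least key offered to any item not yet removed, and removes that item. An offer is *live* until its item is removed. Keys are distinct, and an extraction is requested only when some offer is live. In Dijkstra's algorithm, scanning an arc (u,v) offers d(u) + w(u,v) to v.

A *blind queue* receives each key in a new register, together with the name of the item. Its only operation on keys places the minimum of two registers in a new register, at unit cost. It answers an extraction by designating a register which holds the required key. It is then told which item was removed. All other computation is free. The queue may toss coins, but it must always be correct, and it does not know future requests.

We let τ(n,α) be the infimum, over blind queues, of the worst expected cost on a fixed sequence with n items and at most α offers. Logarithms are base 2, and n is assumed large.

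### 2.2 The Circuit of a Computation

A computation builds a circuit. Its *nodes* are the offers and the *gates*, one gate per minimization. Each gate is the *head* of two ordered *wires*, whose *tails* are its arguments. The *content* of a node is the set of offers on which it depends. A node is *live* while all its content is live. A removal *kills* the nodes which thereby cease to be live.

(2.1) LEMMA. *Consider any sequence of offers and removals, specified by item names only, in which each removed item has an earlier offer and no later one.*

*(i) The sequence begins a run of Dijkstra's algorithm on some network with nonnegative weights, parallel arcs allowed.*

*(ii) At each removal, the content of the designated register is exactly the set of live offers.*

Proof: Complete the sequence by removing the remaining items which have offers. Give the i-th item removed distinct keys in the interval (i, i+1). Extractions then occur in the prescribed order. Represent each offer by an arc from the item last removed, or from a new source if there is none. Its weight is the key less the distance of that node. This proves (i).

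Under this assignment, keys of removed items are smaller than all live keys, so none can belong to the content. Any live offer can be made the least by changing the continuation and the keys, without changing what the queue has seen. So every live offer must belong to the content. □

We may therefore specify removals directly and ignore keys. Since a gate is killed at most once, the number of gates killed is a lower bound on cost.

(2.2) LEMMA. *For α ≥ n, τ(n,α) = Ω(α + nL).*

Proof: An extraction following α offers requires α − 1 gates. For the other term, make one offer to each item and remove the items in random order. When q remain, at least half their offers are at least log q − 2 wires from the designated node. The next removal therefore kills at least (log q − 2)/2 gates on average. □

### 2.3 Uniform Convergence

We need the following theorem of Vapnik and Chervonenkis.

(2.3) THEOREM [V&C71]. *Let a family of subsets of a finite set W induce at most Π subsets on any 2M points. Draw M ≥ 2/η² points of W uniformly and independently. The probability that, for some set S of the family, the fraction of draws in S differs from |S|/|W| by more than η is at most $4\Pi e^{-\eta^2M/8}$.*

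We also use the standard consequence of Sauer's lemma [Sau72] that open halfspaces through the origin of $\mathbb R^P$ induce at most $(em/P)^P$ subsets on m ≥ P points.

## 3. Queues with Updates: Some History

Our model is the semigroup model applied to a priority queue. The device of counting stored values invalidated by a deletion goes back to Fredman's work on range queries [Fre81]. For the present problem we know of no earlier blind method better than (1.1), and no earlier lower bound beyond Lemma 2.2.

Lower bounds of Ω(log log n) for decreasing a key are known in other models. Fredman [Fre99] treats generalized pairing heaps with few auxiliary bits. Iacono and Özkan [I&O14] treat heap-ordered forests handled through pointers. These models reveal comparisons and restrict bookkeeping. Ours hides comparisons and leaves bookkeeping free, so their bounds do not apply to it.

Our upper bound uses the cost of reordering a tree after a batch of changes, studied by E. Johnson [Joh72] and D. B. Johnson [Joh73]. It also uses buffers attached to a tree, an idea from external memory algorithms [K&S96, Arg03]. In that setting, nested buffers have been used to make updates cheaper at the expense of deletions [IJT19].

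Our lower bound assigns each wire to a node of a tree over time. This is the information transfer method of Pătraşcu and Demaine [P&D06], which Eenberg, Larsen, and Yu [ELY17] applied to external memory queues. We combine it with a nested sampling process and with Theorem 2.3.

## PART II: A FAST BLIND QUEUE

## 4. Bins

A *list* is a sequence of leaves. With it we store the minimum of each complete aligned range of $2^h$ leaves, for every h, and the minimum of the whole list. Appending a leaf costs O(1) amortized. If b of z leaves change, at most $\min(b,z/2^h)$ ranges of size $2^h$ change. The ranges can therefore be restored in O(b + b log(z/b)) operations.

Fix an integer k ≥ 1. A *bin* consists of lists $T_0,T_1,\ldots$ and their overall minimum. To *put* a value for item x into a bin, append it to the first list $T_j$ with no leaf for x. If j ≥ 1 and now $|T_j|\ge 2^{-k}|T_{j-1}|$, merge every leaf of $T_j,T_{j+1},\ldots$ into the leaf of the same item in $T_{j-1}$. Then restore $T_{j-1}$ and discard the merged lists.

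(4.1) LEMMA. *The first put of an item into a bin costs O(1) amortized, and each further put O(k). These costs include emptying the bin into one value per item. If z items have been put, removing an item costs O(log 2z) if it was put once, and $O(\log 2z+(\log 2z)^2/k)$ in any case.*

Proof: Between operations, the items of a nonempty $T_j$ with j ≥ 1 are among those of $T_{j-1}$, and $|T_j|<2^{-k}|T_{j-1}|$. A merge therefore costs $O(k|T_j|)$, which we charge to the discarded leaves. Emptying costs O(1) per leaf.

There are at most 1 + (log z)/k nonempty lists. To remove an item, blank its leaves and restore each affected list in O(log 2z) operations. Then recompute the minimum of the bin. □

## 5. The Queue

Fix F, and let $k=\lceil\log_F L\rceil$ and $H=\lceil\log_L n\rceil$. Take a complete L-ary tree of depth H, and assign each item an independent random path from the root to a leaf.

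For 0 ≤ r < r′ ≤ H+1, every position at depth max(r−2, 0) has a bin of *kind* (r,r′). We call r′ the *due level* of the bin and r′ − r its *height*. Each position keeps a balanced binary tree of minima over its bins and immediate descendants, O(L) values in all.

The *rank* of the t-th offer is the largest r ≤ H such that $L^r$ divides t.

(5.1) ALGORITHM Q: Blind Queue

*For an offer of rank r:*

(1) [Collect] Empty every bin of due level at most r. Combine the values obtained and the new key into one value per item.

(2) [Distribute] For each such item x, let s be the least due level of a bin still holding x, or H+1 if there is none. Let g = s − r. Put the value into the bin on the path of x whose kind is

$$(r,\,s)\ \text{ if } g=1,\qquad (r,\ s-\lceil g/F\rceil)\ \text{ if } g\ge2 .$$

(3) [Reorder] Recompute the positions at depths r−2, …, 1.

*For an extraction:*

(4) [Select] Recompute the root position and designate its minimum.

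(5) [Remove] Remove the winning item from its bins, and propagate the changed values up its path.

Every live key contributes to the root, and no other key does, so the algorithm is correct.

(5.2) THEOREM. *For each integer F with 2 ≤ F ≤ L, Algorithm Q has expected cost $O(\alpha\log_F L+FnL)$.*

Proof: Step (3) costs $O(L^{r-1})$ at most once in $L^r$ offers. Summed over ranks, this is O(1) per offer.

Say that each offer creates an *entry*. When entries of one item meet, in Step (1) or in a bin, only the oldest survives. A repeated put into a bin ends an entry, so repeated puts cost O(kα) in all.

Among the entries of one item, older entries have due levels at least as great as younger ones. This holds by induction. The entries left by Step (1) are older than those collected, and Step (2) assigns a due level of at most s.

Suppose an entry is put with values s and g, and is next collected at rank r₂. If r₂ ≥ s, it meets the older entry which determined s, and ends. Otherwise g ≥ 2, the value of s is unchanged, and the new value of g is s − r₂ ≤ ⌈g/F⌉. An entry is therefore put O(k) times. By Lemma 4.1, offers cost O(kα) in all.

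Now consider the removal of x. It lies in at most H+1 bins of height 1. It entered each of its higher bins just once, with g ≥ 2, and the height of that bin is at most g ≤ F(s − r′). The intervals [r′, s) of these puts are disjoint, because each s is at most the due level of every bin already holding x. Hence the heights of the bins holding x sum to O(FH).

Just after an offer of rank at least r′, all due levels exceed r′, and the due level of an entry never falls. So at most $L^{r'}$ items have been put into bins of kind (r,r′) since those bins were last emptied. For r′ = H+1 this is trivial. The kinds an item occupies do not depend on the random paths. The bin of this kind holding x therefore has expected size at most $1+L^{r'-r+2}$.

By Jensen's inequality and Lemma 4.1, removal from all bins has expected cost

$$O\left(FH\log L+H(\log L)^2/k\right)=O(FL+L\log F)=O(FL).$$

Propagation costs O(log L) for each changed bin and each position on the path, and Step (4) costs O(L). □

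## PART III: THE LOWER BOUND

## 6. A Hard Sequence

(6.1) THEOREM. *If $L^{0.9}\le\alpha/n\le L^{1.01}$, then τ(n,α) = Ω(α log L / log ρ).*

The proof occupies Sections 6 to 8. Its plan is as follows.

Removing an item is cheap only if its offers lie close together in the circuit. Bringing recent offers close to older offers of the same items requires regrouping them, which costs Ω(1) per offer at each time scale where it is done. We present about log L / log ρ disjoint ranges of scales. A cheap queue must neglect most of them. Each neglected offer then has a long path of its own, and one removal kills all such paths of an item.

The main difficulty is to exclude a later repair of these paths. Lemma 8.2 does this.

### 6.1 Parameters

The symbols k and H are now reused. Set

$$G=\lceil\rho\rceil+2,\quad c=\lfloor L^{0.05}\rfloor,\quad K=\lfloor\log_G c\rfloor,\quad B=L^{20},\quad H=\lfloor\log_B(n/2)\rfloor,$$

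$$J_1=\left\lfloor\frac{H}{100cK}\right\rfloor,\qquad J_i=J_1G^{i-1}.$$

Then $5\le G\le L^{0.02}$, $K=\Theta(\log L/\log\rho)$, $J_1\ge L^{0.9}$, and $J_{K+1}\le H/100$.

For 1 ≤ i ≤ K, a *jump of type i* is an integer J with $J_i\le J<2J_i$. Its *span* is $D(J)=(G-2)J_i$.

Choose a probability distribution p on jumps such that each p(J) is a multiple of 1/B within a factor 2 of $J_1/J_i^2$. This is possible because the latter weights sum to between 1 and 5/4. Type i then has probability within a factor 2 of $J_1/J_i$. Hence

$$E[J]\le4KJ_1,\qquad E[D(J)]\ge\tfrac12K(G-2)J_1,\qquad \sum_{J\text{ of type }i}p(J)D(J)\le2GJ_1. \tag{6.2}$$

Let A be a multiple of $B^H$ between α/(4c) and α/(2c). Let θ be n/(4A) rounded down to a multiple of 1/B. Then θA = Θ(n) and θ = o(1).

### 6.2 Streams

There are $B^H$ *slots*, each holding one item. When an item is removed, a new item takes its slot. Every item receives one initial offer on taking a slot, so it may be removed at any time.

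The sequence is made of nested *streams*, each with a *depth* and a *level*. At the top are $A/B^H$ consecutive streams of depth 1 and level H. Each makes one offer to every slot.

Consider a stream of depth d ≤ c and level s. For each 0 ≤ ℓ < s, its own offers are cut into consecutive *blocks of level ℓ*, with $B^\ell$ members each. If ℓ = s − J for a jump J, and ℓ ≥ H/2, then each block X of level ℓ has a *child*. The child is a stream of depth d+1 and level ℓ, and X is its *pool*. It runs immediately after the last offer of X, children of smaller blocks going first.

- If d < c, the child makes p(J)|X| offers. Each draws a uniform member of X, its *parent*, and goes to the same slot.
- If d = c, the child makes θp(J)|X| *probes*. Each draws a uniform member of X and removes the item in its slot.

The offers and probes of streams are called *steps*. At the end of every L²-th step, each stream in progress which has a pool performs a *purge*. That is, it draws a uniform member of its pool and removes the item in that slot. A stream is in progress until it and all its descendants have finished.

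All draws are independent. The schedule of steps and purges is deterministic.

Since p sums to 1, each depth has at most A offers, and there are at most θA ≤ n/4 probes. There are at most cα/L² = o(n) purges. So the sequence uses at most n items and at most cA + n ≤ α offers.

The *window* of a block X is the interval of steps consisting of its members and the children of X and of its subblocks, with all their descendants. It has at most (c+1)|X| steps, of which at most θ|X| are probes. Any two windows are nested or disjoint.

Each node is dated by the step in which it is created. The filling of the slots is step 0. A wire is *assigned* to the block with the smallest window containing both its ends, if there is one.

### 6.3 The Assumption

By fixing its coins, we may take the queue to be deterministic. At an extra cost of at most n, we may suppose that the node designated at a probe is a gate created in that step. Let Γ be the expected number of gates. We shall derive a contradiction from

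$$\Gamma\le\varepsilon K\alpha, \tag{6.3}$$

where ε ≤ 10⁻⁵ is a small absolute constant. Under (6.3), Γ/A ≤ 4εKc, and the expected number of nodes is at most nL².

## 7. A Typical Probe

We select a probe by a random *descent*, independent of the draws in the sequence. Start at a uniform stream of depth 1. In a stream of level s, draw J from p, select a uniform block of level s − J, and pass to its child. The descent fails if the level falls below H/2. Otherwise, after c blocks, select a uniform probe of the last child.

By induction on depth, a block X which has a child through jump J is selected with probability

$$p(J)\,|X|/A. \tag{7.1}$$

Each probe is therefore selected with probability 1/(θA).

For the selected probe, write $X_1,\ldots,X_c$ for the blocks, $M_j=|X_j|$ for their sizes, and $D_j$ for the spans of their jumps. Let $X_j^+$ be the block of the next higher level containing $X_j$.

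The *age* of a node created before the probe's removal is the number of steps from its date to the probe, inclusive. The *j-mass* of a node is the fraction of members of $X_j$ whose slot has an offer in the content of that node.

Call the probe *regular* if the following hold just before its removal.

- (R1) For every a ≥ 1, at most L⁴a nodes have age at most a.
- (R2) For 2 ≤ k ≤ c, at least √B blocks of the same level precede $X_k$ in $X_k^+$.
- (R3) For 2 ≤ k ≤ c, at most $L^{-0.8}M_k$ wires enter the window of $X_k$ from the earlier part of the window of $X_k^+$.
- (R4) For each j, a live node which has survived r ≥ 1 purges from $X_j$ has j-mass at most 2L/r.

(7.2) LEMMA. *The probability that the descent selects a probe which is not regular is o(1).*

Proof: (R1). A node has age at most a for at most a probes. So the expected count is at most $a\,nL^2/(\theta A)=O(aL^2)$. Apply Markov's inequality, with threshold L⁴a/2, to each of the O(L) relevant powers of two a.

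(R2). This fails with probability at most c/√B.

(R3). A wire of this kind is assigned to $X_k^+$, and its head determines $X_k$. So each wire counts for at most one block. By (7.1), the expected sum over k of the count divided by $M_k$ is at most

$$\frac{2}{J_1}\cdot\frac{2\Gamma}{A}=O(c^2K^2/H)=o(L^{-0.8}).$$

Markov's inequality applies again.

(R4). Fix the probe. Once a node and $X_j$ both exist, the mass and r are determined. Each later purge from $X_j$ kills the node, if it is still live, with probability equal to its mass. So a node violates (R4) with probability at most $e^{-2L}$. The expected number of violations is at most $c\,nL^2e^{-2L}=o(1)$. □

The *cells* of $X_j$ are its subblocks of size $M_jB^{-D_j}$. Call $X_j$ *quiet* if at most $M_j/100$ wires in all are assigned to $X_j$ and to those of its subblocks which are larger than cells.

(7.3) LEMMA. *Let Z be the sum of $D_j$ over those j ≥ 2 for which $X_j$ is quiet. Set Z = 0 if the descent fails or the probe is not regular. Then E[Z] ≥ GH/500.*

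Proof: Regard all c jumps as drawn in advance. Each is at most H/100, and by (6.2) their sum has mean at most H/25. So, whatever the j-th jump is, the descent succeeds with probability at least 0.9. Successful descents thus contribute at least

$$0.9\,(c-1)\,E[D(J)]\ge GH/400$$

to the mean of $\sum_{j\ge2}D_j$. On a successful descent this sum is at most GH. Discarding probes which are not regular therefore loses o(GH).

Now consider a wire assigned to a block of level ℓ in a stream of level s. It counts against the quietness of a block of jump J only if J ≤ s − ℓ < J + D(J), and then against only one block of that jump. For type i this requires $J_i\le s-\ell<J_{i+1}$, so only one type is possible. By (7.1) and (6.2), the loss from blocks which are not quiet is at most

$$100\cdot 2GJ_1\cdot\frac{2\Gamma}{A}\le16\,\varepsilon GH.\qquad\square$$

## 8. The Gates Killed by a Probe

In this section the probe is fixed, and probabilities are over the sequence and the colors introduced below. All o(1) terms are uniform in the probe and in j. Let R be the gate designated at the probe. Every node below R is live.

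### 8.1 Paths, Pieces, and Parts

For 2 ≤ k ≤ c, call a wire *k-long* if its head is in the window of $X_k$ and its tail precedes the window of $X_k^+$. Delete all such wires.

If an offer v can still be reached from R, its *path* starts at R and at each gate takes the first remaining wire through which v can be reached. Paths have two properties.

- (P1) Two paths which share a node agree from R to that node. For if they parted earlier, both offers could be reached through the first wire at the point of parting.
- (P2) The portion of a path below a node depends only on the history up to the creation of that node.

A *k-piece* is a node which precedes the window of $X_k$ and has a remaining wire into a gate of that window reachable from R. Order the k-pieces by a depth first search from R which takes first wires first and stops at pieces. The path of an offer preceding the window leaves the window at the first piece from which that offer can be reached.

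For a regular probe there are at most $P_k=\lfloor L^{-0.8}M_k\rfloor$ pieces, by (R3). They lie in the window of $X_k^+$, so by (R1) they are chosen from at most $L^{25}M_k$ earlier nodes.

For 2 ≤ j ≤ c, set

$$a_j=M_jB^{-D_j/2},\qquad h_j=\lfloor\tfrac14D_j\log B\rfloor .$$

The *j-part* of an offer is the first node on its path of age greater than $a_j$, if there is one.

Give every node an independent uniform *color* from L colors. The colors are drawn in advance, indexed by order of creation, and are used only in the analysis.

For $x\in X_k$, let $x_1,\ldots,x_k=x$ be its chain of parents, with $x_i\in X_i$. For j ≤ k, call x *j-good* if both of the following hold:

- $x_j$ has a j-part, at least $h_j$ wires above it on its path;
- no $x_i$ with i < j has a j-part of the same color.

### 8.2 A Quiet Block Is Mostly Good

(8.1) LEMMA. *For 2 ≤ j ≤ c, the probability is o(1) that the probe is regular, $X_j$ is quiet, and fewer than 3/4 of the members of $X_j$ are j-good.*

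Proof: Assume regularity and quietness, and omit the index j from M, D, a, h, and "part." Cells have size $z=MB^{-D}$. We first discard five sets of members. Except with probability o(1), each has size o(M).

(a) *Members which are not live.* The window of $X_j$ contains at most θM + O(c²M/L²) = o(M) removals. Two members share a slot only if their chains of parents meet, which has probability at most $\sum_{i<j}1/M_i\le2/(BM)$. So the expected fraction of members sharing a slot is at most 2/B. Each removal kills at most one of the other members.

(b) *Live members without a path.* Such a member is in the content of the live tail of a k-long wire. It precedes the window of $X_k^+$, so k > j. By (R1) there are at most $L^5M_k$ k-long wires. By (R2), each live tail has survived at least $\sqrt B\,M_k/L^2$ purges from $X_j$. By (R4), the total j-mass of these tails over all k is at most $2cL^8/\sqrt B=o(1)$.

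(c) *Members of cells whose windows meet the last a steps.* There are at most a + z of these. Every remaining member has a part.

(d) *Members fewer than h wires below their parts.* By (R1) there are at most 2L⁴a parts. So there are at most $2L^4a\,2^h\le2L^4MB^{-D/4}$ such members.

(e) *Members x whose part has the color of a different node which is the part of some $x_i$, i < j.* Their expected number is at most cM/L.

A remaining member x which is not good has the same part as some $x_i$ with i < j. Call it *aligned*. It suffices to show that M/5 or more members are aligned with probability o(1).

The *home* of a remaining member is the first node on its path which lies in the window of its cell. The wire just above the home has its head outside that window but inside the window of $X_j$. Quietness therefore allows at most M/100 homes.

By (c), every home has age greater than a. Hence, by (P1), members with the same home have the same part. They also have the same cell.

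Say that $x\in X_j$ *collides* if, for some earlier member y of its cell and some i, i′ < j, the offers $x_i$ and $y_{i'}$ have the same part. All aligned members with a given home collide, except possibly the first. So M/5 aligned members imply at least M/6 colliding members.

Now condition on the history before the window of $X_j$. Parts divide some of the offers in this history into classes. Every j-piece has age greater than a. The division is therefore determined by the ordered list of j-pieces and by which of them share a part. Thus it belongs to a family, fixed by the history, of

$$2^{O(LP_j)}=2^{O(L^{0.2}M)}$$

divisions.

Each part has survived at least a/(2L²) purges from $X_{j-1}$. By (R4), we may restrict the family to divisions in which each class meets the chains of at most a fraction 4L³/a of $X_{j-1}$.

Fix one such division, and draw the parents of the members of $X_j$ in order. The earlier members of a cell meet at most zc classes. So each draw collides with conditional probability at most

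$$zc\cdot4L^3/a=4cL^3B^{-D/2}\le2^{-D}.$$

The probability of M/6 collisions is at most $2^{M-DM/6}$. Since $D\ge L^{0.9}$, the sum over the family is o(1). □

### 8.3 Goodness Is Inherited

The queue sees $X_{j+1},\ldots,X_c$ before the probe, and might rearrange the circuit to favor their members. We show that (R3) leaves it too little freedom.

(8.2) LEMMA. *For 2 ≤ j < k ≤ c, the probability is o(1/c) that the probe is regular and the fraction of j-good members in $X_k$ is more than 1/(4c) below the fraction in $X_{k-1}$.*

Proof: Write M and P for $M_k$ and $P_k$. Condition on the colors and on the history before the window of $X_k$. The parents of the members of $X_k$ are M independent uniform draws from $X_{k-1}$. A member is j-good exactly when its parent is. We place the good subset of $X_{k-1}$ in a family, fixed by the conditioning, to which Theorem 2.3 applies.

Give each offer v preceding the window a *label* of O(log L) bits. The label is zero if v has no j-part. Otherwise it is nonzero, and records the color of the part and whether v is at least $h_j$ wires below it. Whether $y\in X_{k-1}$ is j-good depends only on the labels of $y_1,\ldots,y_j$.

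Suppose the path of v leaves the window at piece q. If q has age at most $a_j$, then by (P2) the label is determined by q and v. Otherwise the part is q or lies above q, and by (P1) it is the same for all such v. In that case *annotate* q with the color of the part and with its distance from q, capped at $h_j<L$. The label is then determined by q, its annotation, and v.

Thus all labels are determined by a set of at most P annotated pieces and an order on that set. Our family consists of the subsets of $X_{k-1}$ obtained from all such descriptions. The number of annotated sets is at most

$$(eL^{27}M/P)^P=L^{O(P)}.$$

There are too many orders to count one by one. Instead, fix an annotated set and one bit position of the label. Let $f_q(v)=0$ if v cannot be reached from q. Otherwise let $f_q(v)$ be +1 or −1, according as the label obtained through q has 1 or 0 in this position. If q has place π(q) in the order, the actual bit of v is 1 exactly when

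$$\sum_q2^{-\pi(q)}f_q(v)>0 .$$

This is a halfspace in at most P dimensions, and the vectors $(f_q(v))_q$ do not depend on the order. As the order varies, the bit therefore takes at most $(2ecM/P)^P=L^{O(P)}$ patterns on any 2cM offers.

Multiplying over bit positions and annotated sets, the family induces at most

$$\Pi=2^{O(P\log^2L)}=2^{O(ML^{-0.8}\log^2L)}$$

subsets on any 2M members of $X_{k-1}$. Theorem 2.3 bounds the probability in question by $4\Pi e^{-M/(128c^2)}$. Since $c^2\le L^{0.1}$ and $M\ge B^{H/2}\ge n^{1/3}$, this is o(1/c). □

### 8.4 Proof of Theorem 6.1

By Lemmas 8.1 and 8.2, at least half of $X_c$ is j-good with probability at least

$$\Pr[\text{the probe is regular and }X_j\text{ is quiet}]-o(1).$$

The probe now draws a uniform $x\in X_c$, independently of the past and of the colors.

If x is j-good, take the $h_j$ gates immediately above $x_j$ on its path. They are live, and they depend on the live offer $x_j$ in the slot of x. So the probe kills them.

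None of these gates is on the path of an $x_i$ with i < j. Otherwise, by (P1), $x_i$ and $x_j$ would have the same j-part. The sets of gates taken for different j are therefore disjoint.

We have $h_j\ge\frac15D_j\log B$, and $\sum_jD_j\le GH$ for every probe. Sum over all probes, recalling that the descent selects each with probability 1/(θA). By Lemma 7.3,

$$\Gamma\ \ge\ \theta A\cdot\frac{\log B}{10}\,\bigl(E[Z]-o(GH)\bigr)\ \ge\ \gamma\,GnL,$$

where γ > 0 is an absolute constant independent of ε. But (6.3) gives Γ ≤ εα log L ≤ εGnL, a contradiction when ε < γ.

Hence the original queue has expected cost at least εKα − n, which is Ω(α log L / log ρ). □

## 9. Results Summarized

(9.1) THEOREM. *For all α ≥ n,*

$$\tau(n,\alpha)=\Theta\left(\alpha+nL+\alpha\,\frac{\log L}{\log\rho}\right).$$

Proof: For the upper bound, use Theorem 5.2 with $F=\min(L,\lceil\sqrt\rho\,\rceil)$. Then $\log_F L=O(1+\log L/\log\rho)$, and

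$$FnL=O(nL\rho/\log\rho)=O(nL+\alpha\log L/\log\rho).$$

For the lower bound, the third term is O(nL) when $\alpha/n<L^{0.9}$, and O(α) when $\alpha/n>L^{1.01}$. In these ranges Lemma 2.2 suffices. Between them, combine that lemma with Theorem 6.1. □

(9.2) COROLLARY. *Let F be an integer with 2 ≤ F ≤ L. If a blind queue on n items has expected cost at most uα + O(FnL) for all α ≥ n, then $u=\Omega(\log_F L)$. This order is attained by Algorithm Q.*

Proof: Take $\alpha=\lceil CF^2nL/\log L\rceil$ for a constant C. Then log ρ = Θ(log F + log C). If C is large enough, the term O(FnL) is less than half the lower bound of Theorem 9.1. The term uα must supply the other half. □

Johnson's tree of fixed depth k has cost O(k) per update and $O(kn^{1/k})$ per selection. For blind queues, the best possible trade-off has nearly the same form with log n in place of n. For 1 ≤ k ≤ log log n, a budget of $O((\log n)^{1+1/k})$ per extraction permits, and requires, Θ(k) per offer.

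Two questions remain. Algorithm Q uses random paths, and we have not shown that a deterministic queue attains the same bound. Also, the lower bound allows only minima of keys, and we do not know whether it holds when maxima may be formed as well.

## PART IV
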